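# Comparing nonstationary Matérn Gaussian Random Fields with smooth parameters: when local covariances determine the law

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonstationary Gaussian Random Field (GRF) is usually specified by local parameters, which are assembled into a valid covariance by a Gaussian mixture, a spectral representation, a deformation of space or a stochastic partial differential equation (SPDE). We determine when this choice affects the law of the field. We consider Matérn models with smooth, nondegenerate parameters, observed everywhere and without noise on a bounded convex domain of $\mathbb R^d$.

Let $\varepsilon$ be the ratio of the correlation range to the distance over which the parameters vary. For one variable and $d\le3$, the four constructions lie within $O(\varepsilon^{2-d/2})$ of each other in total variation, the smoothness being constant in the SPDE case. The exponent is sharp. For $d\ge4$, the mixture and spectral laws are mutually singular whenever the smoothness or the anisotropy matrix varies.

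With several variables, local covariances are already insufficient in the plane. We identify the missing invariant for $d=2,3$. For $d\le3$ and finitely many time steps, we also give an explicit necessary and sufficient condition for two nonstationary multivariate Gneiting–Matérn models to have equivalent laws. In particular, when a cross-correlation varies in space and $d=2,3$, reordering the variables in the usual Cholesky construction can make the law singular. We give a closed-form alternative that does not depend on the order.

**Keywords:** Matérn covariance; Gaussian mixtures; SPDE approach; equivalence of Gaussian measures; coregionalization; conditional simulation

## 1 Introduction

Over large regions, the variance, range, anisotropy and smoothness of environmental variables change from place to place. These local quantities can be interpreted and estimated, but they do not define a covariance function. Four families of constructions are in common use to fill this gap:

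- scale mixtures of Gaussian kernels (Paciorek and Schervish, 2006; Stein, 2005);
- local spectra or process convolutions (Higdon et al., 1999; Emery and Arroyo, 2018);
- deformations of space (Sampson and Guttorp, 1992; Bornn et al., 2012);
- SPDEs with variable coefficients (Lindgren et al., 2011; Fuglstad et al., 2015).

Allard et al. (2025) extended the first family to multivariate space-time fields in which all spatial parameters vary. Their construction involves three choices that leave the local description of the variables unchanged. It takes geometric means of mixing densities, where the spectral method takes geometric means of spectral densities. It can place the range either in the mixing density or in the anisotropy matrix. Finally, it couples the variables through a Cholesky factor, which requires ordering them. Each choice changes the covariance function. The question is whether data can detect the change. If they cannot, the local parameters define the model and the construction can be chosen for convenience. If they can, the model has parameters that its user never specified.

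The available theory compares models within one family. Zhang (2004) showed that two stationary Matérn laws with the same smoothness are equivalent in dimension $d\le3$ exactly when they share $\sigma^2\kappa^{2\nu}$, and Anderes (2010) treated $d\ge5$. Bolin and Kirchner (2023) characterized equivalence among univariate SPDE models with smooth coefficients and constant smoothness. Bachoc et al. (2022) gave sufficient conditions for stationary multivariate models with a common smoothness. Between families, the comparisons we know of are numerical (Nychka et al., 2018; Wiens et al., 2020) or bound covariances pointwise (Battagliola, 2026). A pointwise bound does not control the law of a densely observed field.

This paper makes three contributions. Firstly, Theorem 1 shows that in dimension $d\le3$ the four univariate constructions define asymptotically the same law when the parameters vary slowly, with a sharp rate and a sharp bound on the dimension. Secondly, Theorem 2 classifies the Gneiting–Matérn models of Allard et al. (2025) up to equivalence, for $d\le3$ and finitely many time steps, without assuming slow variation. Thirdly, Theorem 3 isolates the one quantity that must be added to the local covariances of a multivariate field when $d=2,3$. We call it the *twist*. As an application, we justify half-tapered conditional simulation in the slowly varying regime, an extension that Allard et al. (2025) left open.

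Several ingredients are classical. The slowly varying regime is the spatial version of that of Dahlhaus (1996). Covariances were treated as pseudodifferential operators by Benassi et al. (1997) and Mallat et al. (1998). Deciding equivalence from the order of a perturbation is a long-standing idea for elliptic fields (Inoue, 1976). The new points are the comparison across constructions, its uniformity over all sampling designs, and the explicit multivariate invariants.

Section 2 recalls the four constructions. Section 3 treats univariate fields and Section 4 multivariate and spatio-temporal fields. Section 5 deals with conditioning and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Reminders on nonstationary Matérn fields

Throughout, $D\subset\mathbb R^d$ is bounded, open and convex, and all fields are centered. We write $\mathbb P$ for the law of the whole field on $D$, and $\mathrm{TV}$ for the total variation distance. For two locations $s,s'$ we set $h=s-s'$ and $x=(s+s')/2$. Derivatives in $h$ are taken at fixed $x$. The determinant of $\Sigma$ is $|\Sigma|$.

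All parameter fields are *smooth and nondegenerate*. This means that they are $C^\infty$ on $\mathbb R^d$ and bounded together with each of their derivatives, and that positive scalars and positive definite matrices are uniformly so. The constants $c,C>0$ do not depend on $\varepsilon\in(0,1]$.

### 2.1 Local covariances

Let $\mathcal M_\nu(r)=2^{1-\nu}\Gamma(\nu)^{-1}r^\nu \mathcal K_\nu(r)$ be the Matérn correlation. The modeler prescribes a standard deviation $\sigma_x$, a smoothness $\nu_x$ and a positive definite matrix $H_x$. With $\alpha_x=\nu_x+d/2$, the local covariance at $x$ is

$$\sigma_x^2\,\mathcal M_{\nu_x}\big(\|H_x^{-1/2}h\|/\varepsilon\big)=\int e^{i\omega\cdot h/\varepsilon}\mu_x(\omega)\,d\omega,\qquad \mu_x(\omega)=\frac{\sigma_x^2\,\Gamma(\alpha_x)|H_x|^{1/2}}{\pi^{d/2}\Gamma(\nu_x)}\,(1+\omega^\top H_x\omega)^{-\alpha_x}.$$

Letting $\varepsilon\to0$ is the same as keeping the range fixed on the growing domain $D/\varepsilon$.

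### 2.2 Four constructions

Let $\kappa_x>0$ be any parameter field, and set $\Sigma_x=\kappa_x^2H_x$.

**(Mix) Gaussian mixture.** Let $f_s$ be the Inverse Gamma density with parameters $(\nu_s,\kappa_s^2/4)$ and let $\Lambda=(\Sigma_s+\Sigma_{s'})/2$. Set

$$C(s,s')=\sigma_s\sigma_{s'}\frac{|\Sigma_s|^{1/4}|\Sigma_{s'}|^{1/4}}{|\Lambda|^{1/2}}\int_0^\infty\sqrt{f_s(\xi)f_{s'}(\xi)}\;e^{-\xi h^\top\Lambda^{-1}h/\varepsilon^2}d\xi .$$

**(Spec) Local spectra.** Set $C(s,s')=\int e^{i\omega\cdot h/\varepsilon}\sqrt{\mu_s(\omega)\mu_{s'}(\omega)}\,d\omega$. By Parseval's identity, this is also the process convolution whose kernel at $s$ has Fourier transform proportional to $\sqrt{\mu_s}$.

**(Def) Deformation.** Let $\Phi$ be an injective $C^\infty$ map from a neighborhood of $\overline D$ to some $\mathbb R^m$, whose Jacobian satisfies $\Phi'^\top\Phi'=H^{-1}$. Such a map exists for $m$ large (Nash, 1956). With $\bar\nu=(\nu_s+\nu_{s'})/2$, set

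$$C(s,s')=\sigma_s\sigma_{s'}\frac{\Gamma(\bar\nu)}{\sqrt{\Gamma(\nu_s)\Gamma(\nu_{s'})}}\,\mathcal M_{\bar\nu}\big(\|\Phi(s)-\Phi(s')\|/\varepsilon\big).$$

**(SPDE) Whittle–Matérn equation.** For constant $\nu$, let $Z$ solve

$$(\kappa^2-\varepsilon^2\nabla\cdot\Sigma\nabla)^{\alpha/2}(Z/m)=(2\pi\varepsilon)^{d/2}\,\mathcal W\quad\text{on }\mathbb R^d,\qquad m_x^2=\mu_x(0)\kappa_x^{2\alpha},$$

where $\mathcal W$ is a white noise.

For constant parameters, and a linear $\Phi$, all four give the same stationary field.

## 3 Comparison of univariate GRFs

**Theorem 1.** *Let $(\sigma,\nu,H)$ be smooth and nondegenerate.*

*(i) Let $d\le3$, and let $\mathbb P,\tilde{\mathbb P}$ come from any two of the constructions above, possibly with different fields $\kappa$. Assume that $\nu$ is constant if (SPDE) is used. Then*

$$\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le C\varepsilon^{2-d/2}.$$

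*(ii) Assume that $\nu$ or $\Sigma$ is not constant on $D$. If $d\le3$, then $\mathrm{TV}(\mathbb P_{\rm Mix},\mathbb P_{\rm Spec})\ge c\,\varepsilon^{2-d/2}$ for small $\varepsilon$. If $d\ge4$, these two laws are mutually singular for every $\varepsilon$.*

The proof is given in Appendix C. The theorem calls for three comments.

Firstly, the bound concerns the entire field. It therefore holds for every sampling design, with or without noise, and for every transformation of the field. The level of a test, the coverage of an interval and the risk of an estimator under a bounded loss all transfer between constructions, with an error $O(\varepsilon)$ in the plane.

Secondly, for (Mix), (Spec) and (SPDE), the constant $C$ depends only on $D$, on the lower bounds of the parameters and on bounds for finitely many of their derivatives. Over any class of parameters sharing these bounds, the corresponding statistical experiments are thus asymptotically equivalent in the sense of Le Cam.

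Thirdly, the exponent has a simple origin. Symmetry in $(s,s')$ cancels the first-order difference between constructions. What remains is a relative difference of order $\varepsilon^2(1+\|\omega\|^2)^{-1}$, up to logarithms in $\omega$. Its square must be integrated over frequencies and summed over about $\varepsilon^{-d}$ correlation cells. The integral converges, and the sum tends to zero, precisely when $d<4$.

## 4 Extension to multivariate and spatio-temporal GRFs

### 4.1 The nonstationary Gneiting–Matérn model

We regard $p$ variables at finitely many times as $N$ spatial fields, indexed by $a=(i,t)$. Each has its own parameters $\nu_a,\kappa_a,\Sigma_a$, hence its own mixing density $f_{a,s}$. Let $\gamma_{ab}=\frac12\mathrm{Var}(X_a-X_b)$ for some random vector $X$; these are the values of a pseudo-variogram. Let $R(s,s')$ be a smooth positive semidefinite $N\times N$ kernel with $R(x,x)$ uniformly positive definite. Set $\Lambda_{ab}=(\Sigma_a(s)+\Sigma_b(s'))/2+\gamma_{ab}I_d$ and

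$$C_{ab}(s,s')=R_{ab}(s,s')\frac{|\Sigma_a(s)|^{1/4}|\Sigma_b(s')|^{1/4}}{|\Lambda_{ab}|^{1/2}}\int_0^\infty\sqrt{f_{a,s}(\xi)f_{b,s'}(\xi)}\;e^{-\xi h^\top\Lambda_{ab}^{-1}h/\varepsilon^2}d\xi. \tag{1}$$

The model of Allard et al. (2025, Example 9 and Algorithm 7) has $\varepsilon=1$ and, for $a=(i,t)$ and $b=(j,t')$,

$$R_{ab}(s,s')=(L_{s,t}L_{s',t'}^\top)_{ij}\,(1+\gamma_{ab})^{-\vartheta}.$$

Here $L$ is the Cholesky factor of a nondegenerate $p\times p$ covariance matrix $V$. Our condition on $R(x,x)$ always holds for one time step. For several, it holds if $\vartheta>0$ and $\gamma_{ab}>0$ whenever $t\ne t'$. This follows from Schur's product theorem and the strict positive definiteness of the Cauchy kernel.

Write

$$\nu_{ab}=\frac{\nu_a(s)+\nu_b(s')}2,\quad \alpha_{ab}=\nu_{ab}+\frac d2,\quad n_a=\frac{\kappa_a^{\nu_a}|\Sigma_a|^{1/4}}{\pi^{d/4}\Gamma(\nu_a)^{1/2}},\quad Q_{ab}=\frac{\kappa_a^2(s)+\kappa_b^2(s')}2+\omega^\top\Lambda_{ab}\,\omega .$$

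Expressing the Gaussian kernel as a Fourier integral and substituting $\tau=1/(4\xi)$ gives

$$C(s,s')=\int e^{i\omega\cdot h/\varepsilon}A(s,s',\omega)\,d\omega, \tag{2}$$

with the *amplitude*

$$A_{ab}=R_{ab}\,n_a(s)n_b(s')\int_0^\infty\tau^{\alpha_{ab}-1}e^{-\tau Q_{ab}}d\tau=R_{ab}\,n_a(s)n_b(s')\,\Gamma(\alpha_{ab})\,Q_{ab}^{-\alpha_{ab}}. \tag{3}$$

### 4.2 Equivalence of laws at a fixed range

Define the *principal term* of the model by

$$\Pi_{ab}(s,s')=R_{ab}(s,s')\,n_a(s)n_b(s')\,|\Lambda_{ab}|^{-1/2}\big(h^\top\Lambda_{ab}^{-1}h\big)^{\nu_{ab}}.$$

**Theorem 2.** *Let $d\le3$ and $\varepsilon=1$. Two models (1) with smooth nondegenerate parameters have equivalent laws on $D$ if and only if, for all $a,b$ and all $x\in D$, one has $\nu_a(x)=\tilde\nu_a(x)$ and*

$$(\Pi_{ab}-\tilde\Pi_{ab})(x+h/2,\,x-h/2)=o\big(\|h\|^{\nu_a(x)+\nu_b(x)+d/2}\big)\qquad\text{as }h\to0. \tag{4}$$

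*Otherwise their laws are mutually singular.*

The proof is in Appendix D. For $d=1$, condition (4) involves only the leading order in $h$. For $d=2,3$, it also involves the next order.

**Example 1 (Zhang's theorem for nonstationary fields).** For $N=1$, the next order vanishes by symmetry. Two (Mix) models in dimension $d\le3$ are therefore equivalent exactly when they share the functions $\nu$ and $\sigma^{2/\nu}\kappa^2\Sigma^{-1}$ on $D$. In particular, moving the range from $\kappa$ to $\Sigma$ always gives an equivalent law.

**Example 2 (The order of the variables).** Fix a time step. Let $\sigma_i$ and $\rho_{ij}$ be the standard deviations and correlations in $V$. Up to a constant factor, the Cholesky construction gives

$$R_{ij}(s,s')=\begin{cases}\sigma_i(s)\sigma_j(s')\rho_{ij}(s')&\text{if variable } i\text{ is listed first},\\ \sigma_i(s)\sigma_j(s')\rho_{ij}(s)&\text{if variable } j\text{ is listed first}.\end{cases}$$

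The difference is of order $\|h\|$ wherever $\nabla\rho_{ij}\ne0$. Hence, for $d=2,3$, the two orderings give mutually singular laws as soon as $\rho_{ij}$ is not constant on $D$. This applies to the bivariate illustration of Allard et al. (2025, Section 6), where $\rho_{12}$ is linear in the first coordinate. For $d=1$, all orderings give equivalent laws.

### 4.3 Slowly varying parameters and the twist

We now consider general covariances of the form (2). Let $\alpha_1,\dots,\alpha_N$ be smooth functions with $\inf\alpha_a>d/2$. Set $\langle\omega\rangle=(1+\|\omega\|^2)^{1/2}$ and $M(x,\omega)=\mathrm{diag}(\langle\omega\rangle^{-\alpha_a(x)})$. The *local spectrum* and the *twist* of an amplitude $A$ are

$$F(x,\omega)=A(x,x,\omega),\qquad G(x,\omega)=\nabla_\omega\cdot\nabla_h\,A(x+h/2,x-h/2,\omega)\big|_{h=0}.$$

We call $A$ *admissible with orders* $(\alpha_a)$ if it does not depend on $\varepsilon$, if (2) is a real covariance for every $\varepsilon$, and if the following two conditions hold.

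1. For all multi-indices $\beta,\beta'$ and all $\eta>0$, $\;|\partial_{s,s'}^{\beta}\partial_\omega^{\beta'}A_{ab}|\le C_{\beta\beta'\eta}\langle\omega\rangle^{-\alpha_a(s)-\alpha_b(s')-|\beta'|+\eta}$.
2. The matrix $F_0=M^{-1}FM^{-1}$ is Hermitian and uniformly positive definite, and $\|\partial_x^\beta\partial_\omega^{\beta'}F_0\|\le C_{\beta\beta'}\langle\omega\rangle^{-|\beta'|}$.

The amplitude of (Spec) is admissible, and so is (3), with $\alpha_a=\nu_a+d/2$. The derivative bounds hold because $Q_{ab}/\langle\omega\rangle^2$ is bounded above and below. For positivity, note that $[e^{-\tau\gamma_{ab}\|\omega\|^2}]$ is positive semidefinite. The matrix of integrals in (3) is thus positive semidefinite at $s=s'$, and its entrywise product with $R(x,x)\ge cI$ dominates $c$ times its diagonal.

**Theorem 3.** *Let $d\le3$, and let $\mathbb P,\tilde{\mathbb P}$ be defined by two admissible amplitudes with the same orders. All equalities below are meant on $D\times\mathbb R^d$.*

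*(i) For $d=1$, $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\to0$ as $\varepsilon\to0$ if and only if $F=\tilde F$. If $F=\tilde F$ and $G\neq\tilde G$, the distance is of exact order $\varepsilon^{1/2}$.*

*(ii) For $d=2,3$, $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\to0$ if and only if $F=\tilde F$ and $G=\tilde G$.*

*(iii) If $F=\tilde F$ and $G=\tilde G$, then $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le C\varepsilon^{2-d/2}$.*

The proof is in Appendix B. A scalar amplitude that is symmetric in $(s,s')$ has no twist, which is why Theorem 1 does not involve it.

### 4.4 Modeling the twist

Call a model (1) *proportional* if it has one time step, $\gamma=0$, and parameters $(\nu,\kappa,\Sigma)$ common to all variables. With $V_x=R(x,x)$ and $\mu_x$ of unit variance, its invariants are

$$F=V_x\,\mu_x,\qquad G=\sum_k B_k(x)\,\partial_{\omega_k}\mu_x,\qquad B_k(x)=\partial_{h_k}R\big|_{h=0}.$$

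The matrices $B_k$ are antisymmetric. Spatially varying coregionalization models (Gelfand et al., 2004) take $R=L_sL_{s'}^\top$ with a square matrix $L$, which fixes them implicitly.

**Proposition 1.** *Let $V$ be smooth and nondegenerate, with $p\ge2$.*

*(i) Any smooth antisymmetric fields $B_1,\dots,B_d$ are obtained from some $R=L_sL_{s'}^\top$ with a rectangular $L$ and $LL^\top=V$.*

*(ii) With $\bar V=2(V_s^{-1}+V_{s'}^{-1})^{-1}$, the kernel*

$$R^\circ(s,s')=|V_s|^{-1/4}|V_{s'}|^{-1/4}\,|\bar V|^{1/2}\;\bar V$$

*is positive semidefinite, has diagonal $V$ and has $B_k=0$. It is equivariant under constant invertible linear transformations of the variables, including permutations.*

*(iii) Let $d=2,3$, and suppose that two of the matrices $(\partial_kV)V^{-1}$ fail to commute at some point of $D$. Then a proportional model built on $R^\circ$ is singular with respect to every proportional model built on a smooth square $L$.*

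The proof is in Appendix E. To simulate with $R^\circ$, only one step of Algorithm 7 in Allard et al. (2025) changes. Let $g_x$ be the $\mathcal N_p(0,V_x)$ density. Draw the random vector $z$ of each wave from a fixed Gaussian density $g$, and replace $L_xz$ by $z\sqrt{g_x(z)/g(z)}$.

## 5 Consequences for kriging and conditional simulation

In half-tapering (Marcotte and Allard, 2018), an unconditional copy $Z'$ of the field $Z$ is simulated with the true covariance. One then adds to it the kriging of $Z-Z'$, computed with the tapered covariance $C(s,s')\Theta(h/\ell)$. Here $\Theta$ is a $C^\infty$ correlation function with compact support. Call the result $Z^*$.

**Proposition 2.** *The following bounds hold uniformly over finite sets of data locations in $D$.*

*(i) Let $d$ be arbitrary and $\varepsilon$ small. Suppose that the field follows one construction of Section 2.2 and is kriged with another having the same $(\sigma,\nu,H)$. Then the mean squared error at any point of $D$ is at most $1+C\varepsilon^4$ times the optimal one.*

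*(ii) Let $d\le3$ and $\varepsilon\le\ell$, and let $Z$ have an admissible amplitude, for instance (3). Then the joint laws of $(\text{data},Z^*)$ and $(\text{data},Z)$ are within $C\varepsilon^{2-d/2}\ell^{-2}$ in total variation.*

In the plane, a taper range $\ell\gg\sqrt\varepsilon$ is thus enough, however dense the data are. The proof is in Appendix E.

## 6 Discussion

For one variable in up to three dimensions, smooth and slowly varying Matérn parameters determine the law asymptotically, whichever of the four constructions is used. One may then fit with an SPDE and simulate with a Gaussian mixture. With several variables, the twist must be matched as well. It deserves to be chosen deliberately, since in the Cholesky construction it depends on how the variables are listed. In the plane, the singularity in Example 2 comes from a logarithmically divergent integral, so we expect it to appear slowly as a design is refined.

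Our results have several limits. They compare the Gaussian target laws, and ignore the error due to a finite number of cosine waves. The constants are not explicit, and we have not sought the minimal regularity of the parameters. The number of time steps is fixed. Finally, the proofs use polynomially decaying spectra, so they do not cover the Gaussian and Cauchy covariances.

## A Tools for comparing two GRFs

### A.1 Gaussian laws

For a continuous covariance $C$, let $K$ be the operator with kernel $(2\pi\varepsilon)^{-d}C$. For $u,u'\in\mathcal D=C_c^\infty(D;\mathbb R^N)$, write $K(u,u')=\langle u,Ku'\rangle$ and $K(u)=K(u,u)$. Given two covariances, define

$$\delta^2=\sup\sum_{i,j}\big[(K-\tilde K)(u_i,u_j)\big]^2.$$

The supremum runs over finite families in $\mathcal D$ such that $K(\sum_jy_ju_j)\le\|y\|^2$ for all $y$. We use two published facts.

Firstly,

$$\tfrac1{100}\min(1,\delta)\le \mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le\tfrac32\,\delta. \tag{5}$$

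In finite dimension, this is Theorem 1.1 of Devroye et al. (2018). It extends to fields because TV is the supremum of its finite-dimensional versions. Point values and integrals against $\mathcal D$ generate the same events up to null sets, by mean-square continuity.

Secondly, by the Feldman–Hájek theorem (Bogachev, 1998), the laws are equivalent if $cK\le\tilde K\le CK$ and $\delta<\infty$. Otherwise they are mutually singular.

### A.2 Symbols of variable order

Let $S^m$ be the class of functions $a(x,\omega)$ with $|\partial_x^\beta\partial_\omega^{\beta'}a|\le C_{\beta\beta'}\langle\omega\rangle^{m-|\beta'|}$, uniformly in $\varepsilon$. The same notation is used for amplitudes $A(s,s',\omega)$. Set

$$\mathrm{Op}(A)u(s)=(2\pi\varepsilon)^{-d}\iint e^{i\omega\cdot(s-s')/\varepsilon}A(s,s',\omega)u(s')\,ds'd\omega .$$

For a symbol $a$, $\mathrm{Op}(a)$ is the operator with amplitude $a((s+s')/2,\omega)$. Let $\|u\|_{H^r}=\|\mathrm{Op}(\langle\omega\rangle^r)u\|_{L^2}$. Inside a formula, the name of a class stands for one of its elements. The following facts are standard (Martinez, 2002, Chap. 2; Zworski, 2012, Chaps. 4 and 9).

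- **(F1)** If $A\in S^m$, then $\mathrm{Op}(A)=\mathrm{Op}(a)$, where for every $n$
$$a=\sum_{k<n}\frac{(i\varepsilon\nabla_\omega\cdot\nabla_h)^k}{k!}A\Big|_{h=0}+\varepsilon^nS^{m-n}.$$
- **(F2)** If $a\in S^m$ and $b\in S^{m'}$, then $\mathrm{Op}(a)\mathrm{Op}(b)$ has symbol
$$\sum_{k<n}\frac{(i\varepsilon/2)^k}{k!}(\nabla_x\cdot\nabla_{\omega'}-\nabla_\omega\cdot\nabla_{x'})^k\,a(x,\omega)b(x',\omega')\Big|_{x'=x,\ \omega'=\omega}+\varepsilon^nS^{m+m'-n}.$$
- **(F3)** If $a\in S^m$, then $\mathrm{Op}(a):H^r\to H^{r-m}$ is bounded uniformly in $\varepsilon$.
- **(F4)** The Hilbert–Schmidt norm, finite or not, satisfies $\|\mathrm{Op}(a)\|_{HS}^2=(2\pi\varepsilon)^{-d}\iint|a|^2$.

For a bounded *function* $m$ of the spatial variables, let $S^{[m]}$ be the class defined by the bounds $C_{\beta\beta'\eta}\langle\omega\rangle^{m-|\beta'|+\eta}$ for every $\eta>0$.

**Lemma 1.** *(F1) and (F2) hold for the classes $S^{[m]}$, with $m$ evaluated at $s=s'=x$ in the remainder of (F1).*

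*Proof.* The $k$-th term of each expansion involves only derivatives at the point $x$, so it has the stated variable order lowered by $k$. Since $S^{[m]}\subset S^{\sup m+1}$, the constant-order expansions apply. Carry them to an order $n'\ge n$ so large that the constant order of the remainder lies below the required variable order everywhere. The terms with $n\le k<n'$ and this remainder then belong to the required class. □

Let $\mathcal S_k$ be the class of matrix symbols whose $(a,b)$ entry is in $S^{[-\alpha_a-\alpha_b-k]}$. For amplitudes, the order is $-\alpha_a(s)-\alpha_b(s')-k$. By Lemma 1, an amplitude $A\in\mathcal S_0$ satisfies

$$\mathrm{Op}(A)=\mathrm{Op}(F+i\varepsilon G+\varepsilon^2\mathcal S_2). \tag{6}$$

We say that two operators agree *on $D$* if their forms agree on $\mathcal D$. Since $D$ is convex, this holds whenever their symbols agree on $D\times\mathbb R^d$.

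### A.3 Upper and lower bounds

Set $\|u\|_r=\|\mathrm{Op}(M)u\|_{H^r}$. Let $\psi$ be an even $C^\infty$ cutoff, supported in the unit ball and equal to 1 near 0. Let $U$ be the operator with amplitude $\psi(h)M^{-1}(x,\omega)$. It is real and symmetric, and its kernel vanishes for $\|h\|>1$. By Lemma 1, its symbol is $M^{-1}+\varepsilon^nS^{-n}$ for every $n$.

**Lemma 2.** *For $\varepsilon$ small, depending only on $(\alpha_a)$ and, in (b), on the amplitude, the following hold for functions in $\mathcal D$.*

*(a) If $W\in\mathcal S_k$ with $k\in\{1,2\}$, then $|\langle u,\mathrm{Op}(W)u'\rangle|\le C\|u\|_0\|u'\|_{1/4-k}$.*

*(b) If $K$ has an admissible amplitude, then $K(u)\ge c\|u\|_0^2$.*

*(c) If $g$ is a smooth diagonal matrix field, then $\|gu\|_0\le C_g\|u\|_0$. Also, $\|u\|_{H^{-n}}\le C\|u\|_{-2}$ for $n$ large.*

*(d) If $r>d/2$ and $\|\sum_j y_ju_j\|_0\le\|y\|$ for all $y$, then $\sum_j\|u_j\|_{-r}^2\le C\varepsilon^{-d}$.*

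*Proof.* By Lemma 1, both $U\mathrm{Op}(M)$ and $\mathrm{Op}(M)U$ have the form $I+\varepsilon\mathrm{Op}(S^0)$. For small $\varepsilon$, they are within $1/2$ of the identity on $H^{-r}$ for all $0\le r\le2$. The linear map $u\mapsto v=\mathrm{Op}(M)(U\mathrm{Op}(M))^{-1}u\in L^2$ therefore satisfies

$$u=Uv,\qquad \tfrac12\|v\|_{H^{-r}}\le\|u\|_{-r}\le\tfrac32\|v\|_{H^{-r}}\qquad(0\le r\le2). \tag{7}$$

(a) The symbol of $U\mathrm{Op}(W)U$ lies in $S^{[-k]}\subset S^{1/4-k}$. Apply (F3) and (7).

(b) We have $UKU=\mathrm{Op}(F_0+\varepsilon S^0)$. Choose $c_0>0$ with $F_0\ge2c_0I$. Then $b=(F_0-c_0I)^{1/2}$ is Hermitian and lies in $S^0$, and $UKU=c_0I+\mathrm{Op}(b)^2+\varepsilon\mathrm{Op}(S^0)$. Hence $K(u)\ge(c_0-C\varepsilon)\|v\|_{L^2}^2$.

(c) The operator $\mathrm{Op}(M)gU$ has its symbol in $S^0$, and $U$ maps $H^{-2}$ boundedly to $H^{-n}$ for $n$ large. Apply (7).

(d) Take $\chi\in C_c^\infty$ equal to 1 on $D$, and $\chi_1\in C_c^\infty$ equal to 1 within distance 2 of the support of $\chi$. Then $u_j=\chi U\chi_1v_j$. Since $\mathrm{Op}(M)\chi U$ has its symbol in $S^0$, we get $\|u_j\|_{-r}\le C\|\mathrm{Op}(\langle\omega\rangle^{-r})\chi_1v_j\|_{L^2}$. By (7), $\|\sum y_jv_j\|_{L^2}\le2\|y\|$. Therefore

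$$\sum_j\|u_j\|_{-r}^2\le C\|\mathrm{Op}(\langle\omega\rangle^{-r})\chi_1\|_{HS}^2\le C\varepsilon^{-d}\int\chi_1^2\int\langle\omega\rangle^{-2r}d\omega .\qquad\square$$

**Lemma 3.** *Let $\varepsilon$ be small and $r>d/2$. Suppose that $K(u)\ge c\|u\|_0^2$ and $|(K-\tilde K)(u,u')|\le\eta\|u\|_0\|u'\|_{-r}$ on $\mathcal D$. Then $\delta\le C\eta\,\varepsilon^{-d/2}$.*

*Proof.* For a family as in the definition of $\delta$, we have $\|\sum y_iu_i\|_0\le C\|y\|$. Thus

$$\sum_i[(K-\tilde K)(u_i,u_j)]^2=\sup_{\|y\|=1}\Big[(K-\tilde K)\Big(\sum_i y_iu_i,\,u_j\Big)\Big]^2\le C\eta^2\|u_j\|_{-r}^2 .$$

Sum over $j$ and use Lemma 2(d). □

**Lemma 4.** *Let $K$ have an admissible amplitude. Suppose that $K-\tilde K=\varepsilon^k\mathrm{Op}(\Delta+\varepsilon\mathcal S_{k+1})$ on $D$, where $k\ge0$ and $\Delta\in\mathcal S_k$ does not depend on $\varepsilon$.*

*(a) If $\Delta\not\equiv0$ on $D\times\mathbb R^d$, then $\delta\ge c\,\varepsilon^{k-d/2}$ for small $\varepsilon$.*

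*(b) Suppose that $k\le d/2$ and that $\|M^{-1}\Delta M^{-1}\|\ge c\|\omega\|^{-k}$ for $x$ in a nonempty open subset of $D$ and all large $\omega$ in a nonempty open cone. Then the laws are singular. Here $\varepsilon$ may be any fixed value.*

*Proof.* Let $\chi\in C_c^\infty(D)$. The operator $U\chi K\chi U$ has its symbol in $S^0$, so its norm on $L^2$ is at most some $C_0$. For any finite orthonormal family $(v_j)$ of real test functions, the functions $C_0^{-1/2}\chi Uv_j$ are therefore allowed in the definition of $\delta$. It follows that

$$\delta\ge C_0^{-1}\|U\chi(K-\tilde K)\chi U\|_{HS}.$$

The operator on the right has symbol $\varepsilon^k(\chi^2M^{-1}\Delta M^{-1}+\varepsilon S^{[-k-1]})$, and we apply (F4). For (a), integrate over a compact set where $\chi\Delta\neq0$. For (b), integrate over the cone. There the remainder is $o(\|\omega\|^{-k})$, and $\int\|\omega\|^{-2k}d\omega$ diverges at infinity. □

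## B Proof of Theorem 3

By (6), $K-\tilde K=\mathrm{Op}\big(F-\tilde F+i\varepsilon(G-\tilde G)+\varepsilon^2\mathcal S_2\big)$.

If $F=\tilde F$ and $G=\tilde G$, Lemmas 2 and 3 apply with $\eta=C\varepsilon^2$ and $r=7/4>d/2$. Together with (5), this proves (iii). If $F=\tilde F$ and $d=1$, they apply with $\eta=C\varepsilon$ and $r=3/4$, which gives $\mathrm{TV}\le C\varepsilon^{1/2}$.

Conversely, Lemma 4(a) applies with $k=0$ if $F\ne\tilde F$, and with $k=1$ if $F=\tilde F$ but $G\neq\tilde G$. It gives $\mathrm{TV}\ge c\min(1,\varepsilon^{k-d/2})$ for small $\varepsilon$. This proves (i) and (ii). □

## C Proof of Theorem 1

For (i), we show that in every dimension and for small $\varepsilon$, each construction satisfies

$$|\langle u,(K-\mathrm{Op}(\mu))u'\rangle|\le C\varepsilon^2\|u\|_0\|u'\|_{-7/4},\qquad u,u'\in\mathcal D. \tag{8}$$

Lemma 2(b) for (Spec), combined with (8), then gives $K(u)\ge c\|u\|_0^2$ for all four constructions. Lemma 3 and (5) conclude, and the remaining values of $\varepsilon$ are covered by increasing $C$.

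By (6) and Lemma 2(a), inequality (8) holds for any amplitude in $\mathcal S_0$ that is symmetric in $(s,s')$ and has diagonal $\mu$ over $D$. This covers (Spec), and also (Mix) by (3).

**Deformation.** Let $J(s,s')=\int_0^1\Phi'(s'+\theta h)\,d\theta$. It is symmetric in $(s,s')$, and $\|\Phi(s)-\Phi(s')\|^2=h^\top J^\top Jh$. Near the diagonal of $\overline D\times\overline D$, the matrix $\bar H=(J^\top J)^{-1}$ is defined and smooth, with $\bar H(x,x)=H_x$. Let $\varphi(s,s')$ be a symmetric cutoff supported in that neighborhood and equal to 1 near the diagonal. With $\bar\alpha=\bar\nu+d/2$, the kernel $\varphi C$ has amplitude

$$\varphi\,\frac{\sigma_s\sigma_{s'}\Gamma(\bar\alpha)|\bar H|^{1/2}}{\pi^{d/2}\sqrt{\Gamma(\nu_s)\Gamma(\nu_{s'})}}\,(1+\omega^\top\bar H\omega)^{-\bar\alpha},$$

which is of the type just treated.

On the support of $1-\varphi$, the distance $\|\Phi(s)-\Phi(s')\|$ is bounded below near $\overline D\times\overline D$, by injectivity and compactness. The function $\mathcal M_\nu(r)$ and its derivatives in $(\nu,r)$ decay exponentially in $r$. Every derivative of $(1-\varphi)C$ is therefore smaller than any power of $\varepsilon$. Its contribution to (8) is at most $C\varepsilon^2\|u\|_{H^{-n}}\|u'\|_{H^{-n}}$ for any $n$, and Lemma 2(c) applies.

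**SPDE.** Here $\|u\|_r=\|u\|_{H^{r-\alpha}}$ and $K=m\mathcal L^{-\alpha}m$, where

$$\mathcal L=\kappa^2-\varepsilon^2\nabla\cdot\Sigma\nabla=\mathrm{Op}(Q+\varepsilon^2S^0),\qquad Q=\kappa^2+\omega^\top\Sigma\omega .$$

The operator $\mathcal L$ is self-adjoint and $\mathcal L\ge c$. For integers $k\ge0$, (F2) gives $\mathrm{Op}(Q^{-k})\mathcal L^k=I+\varepsilon\mathrm{Op}(S^0)$. Hence $\|\mathcal L^ku\|_{L^2}$ and $\|u\|_{H^{2k}}$ are uniformly equivalent for small $\varepsilon$. Interpolation and duality extend this to real exponents in any bounded interval. By the spectral theorem, for $\lambda\ge0$ and $0\le\theta\le1$,

$$\|(\mathcal L+\lambda)^{-1}\|_{H^r\to H^{r+2\theta}}\le C(1+\lambda)^{\theta-1}.$$

The symbols $q_\lambda=(Q+\lambda)^{-1}$ are bounded in $S^{-2}$, and $(1+\lambda)q_\lambda$ is bounded in $S^0$. The term $k=1$ of (F2) vanishes for two functions of $Q$. Applying (F2) to $\mathcal L\,\mathrm{Op}(q_\lambda)$ thus gives $(\mathcal L+\lambda)\mathrm{Op}(q_\lambda)=I+\varepsilon^2\mathrm{Op}(S^{-2})$, uniformly in $\lambda$. Therefore

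$$\|(\mathcal L+\lambda)^{-1}-\mathrm{Op}(q_\lambda)\|_{H^r\to H^{r+2+2\theta}}\le C\varepsilon^2(1+\lambda)^{\theta-1}.$$

Write $\alpha=n\beta$, with $n$ an integer and $0<\beta<1$. We use the identity

$$z^{-\beta}=\frac{\sin\pi\beta}\pi\int_0^\infty\lambda^{-\beta}(z+\lambda)^{-1}d\lambda$$

and take $\theta=\max(0,\beta-1/8)$. The error is integrable in $\lambda$ because $\theta<\beta$. So $\mathcal L^{-\beta}-\mathrm{Op}(Q^{-\beta})$ has norm $O(\varepsilon^2)$ from $H^r$ to $H^{r+2\beta+7/4}$.

Next, $\mathrm{Op}(Q^{-\beta})^n=\mathrm{Op}(Q^{-\alpha}+\varepsilon^2S^{-2\alpha-2})$, again because the terms $k=1$ vanish. By telescoping, $\mathcal L^{-\alpha}-\mathrm{Op}(Q^{-\alpha})$ has norm $O(\varepsilon^2)$ from $H^{-\alpha-7/4}$ to $H^\alpha$. Finally, $m\,\mathrm{Op}(Q^{-\alpha})\,m$ has a symmetric amplitude with diagonal $m^2Q^{-\alpha}=\mu$. This proves (8), and hence (i).

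**Proof of (ii).** Let $\Psi(\alpha,Q)=\log\Gamma(\alpha)-\alpha\log Q$ and $\theta_s=(\alpha_s,Q_s)$, with $Q_s=\kappa_s^2+\omega^\top\Sigma_s\omega$. By (3),

$$\frac{A_{\rm Mix}}{A_{\rm Spec}}=\exp\Big\{\Psi\Big(\frac{\theta_s+\theta_{s'}}2\Big)-\frac{\Psi(\theta_s)+\Psi(\theta_{s'})}2\Big\}=1-\tfrac18h^\top \mathcal I(x,\omega)h+O(\|h\|^3),$$

where

$$h^\top\mathcal Ih=(\log\Gamma)''(\alpha)\,(h\cdot\nabla\alpha)^2-2(h\cdot\nabla\alpha)(h\cdot\nabla_x\log Q)+\alpha\,(h\cdot\nabla_x\log Q)^2 .$$

Since $\alpha(\log\Gamma)''(\alpha)>1$, this is a positive definite form in the pair $(h\cdot\nabla\alpha,\ h\cdot\nabla_x\log Q)$. By Lemma 1, the hypothesis of Lemma 4 holds with $k=2$ and

$$\Delta=\tfrac18\sum_{j,l}\partial_{\omega_j}\partial_{\omega_l}(\mu\,\mathcal I_{jl}).$$

Recall that $\mu$ is $Q^{-\alpha}$ times a function of $x$. Let $Y(x,\omega)$ be obtained from $\mu\mathcal I$ by replacing $Q$ with $\omega^\top\Sigma\omega$. It is a positive semidefinite matrix, homogeneous of degree $-2\alpha_x$ in $\omega$. With divergences taken in $\omega$,

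$$8\Delta=\operatorname{div}\operatorname{div}Y+O(\|\omega\|^{-2\alpha_x-4})\qquad\text{as }\|\omega\|\to\infty .$$

Choose $x\in D$ where $\nu$ or $\Sigma$ has a nonzero derivative. Then $Y(x,\cdot)\not\equiv0$.

We claim that $\operatorname{div}\operatorname{div}Y(x,\cdot)\not\equiv0$. Let $\phi(\omega)=\|\omega\|^{2\nu_x+2}$. The vector field $\phi\operatorname{div}Y-Y\nabla\phi$ is homogeneous of degree $1-d$, so its flux is the same through all spheres centered at 0. The divergence theorem gives

$$\int_{1<\|\omega\|<2}\phi\,\operatorname{div}\operatorname{div}Y\,d\omega=\int_{1<\|\omega\|<2}\operatorname{tr}(Y\nabla^2\phi)\,d\omega>0,$$

because the Hessian $\nabla^2\phi$ is positive definite. This proves the claim.

By continuity and homogeneity, $|M^{-2}\Delta|\ge c\|\omega\|^{-2}$ near $x$, for large $\omega$ in an open cone. Lemma 4(a) and (5) give the lower bound for $d\le3$. Lemma 4(b) gives singularity for $d\ge4$. □

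## D Proof of Theorem 2

**Step 1: the smoothness functions must agree.** Suppose that $\nu_a<\tilde\nu_a$ at some point of $D$. Keep only component $a$, and replace $D$ by a small ball around that point. Multiply $\tilde A$ by $\chi(s)\chi(s')$, where the cutoff $\chi$ equals 1 on the ball and is supported in $\{\nu_a<\tilde\nu_a\}$. Then $\tilde A\in\mathcal S_0$ for the order $\alpha_a$, and on the ball $M^{-2}(F-\tilde F)\ge c$ for large $\omega$. Lemma 4(b) with $k=0$ gives singularity.

From now on, $\nu_a=\tilde\nu_a$ on $D$. We may assume this on $\mathbb R^d$, since the laws depend only on the parameters on $D$.

**Step 2: necessary conditions at high frequency.** Let $A^\infty$ be the amplitude (3) with $Q_{ab}$ replaced by $\omega^\top\Lambda_{ab}\omega$. Let $F^\infty$ and $G^\infty$ be its local spectrum and twist. Take a smooth function $\zeta(\omega)$ that vanishes near 0 and equals 1 for $\|\omega\|\ge1$. Then $A-\zeta A^\infty\in\mathcal S_2$, and (6) gives

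$$K-\tilde K=\mathrm{Op}\big(\zeta(F^\infty-\tilde F^\infty)+i\zeta(G^\infty-\tilde G^\infty)+\mathcal S_2\big). \tag{9}$$

Consider the condition

$$F^\infty=\tilde F^\infty\text{ over }D,\qquad\text{and, if }d\ge2,\quad G^\infty=\tilde G^\infty\text{ over }D. \tag{10}$$

The $(a,b)$ entry of $F^\infty-\tilde F^\infty$ is homogeneous of degree $-2\alpha_{ab}$. If it is not identically zero over $D$, Lemma 4(b) with $k=0$ gives singularity. If $F^\infty=\tilde F^\infty$ over $D$, the formulas of Step 4 show that the $(a,b)$ entry of $G^\infty-\tilde G^\infty$ is homogeneous of degree $-2\alpha_{ab}-1$ there. If it is not identically zero and $d\ge2$, Lemma 4(b) with $k=1$ gives singularity. So (10) is necessary.

**Step 3: condition (10) is sufficient.** Under (10), equation (9) gives $K-\tilde K=\mathrm{Op}(W)$ on $D$, with $W\in\mathcal S_k$. Here $k=1$ if $d=1$, and $k=2$ if $d=2,3$.

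Lemmas 2 and 3 require a small parameter, so we introduce an auxiliary one. Fix a small $\varepsilon$, and write $\mathrm{Op}_\varepsilon$ and $\|\cdot\|_r$ for the corresponding operators and norms. Constants may now depend on this $\varepsilon$. We have $\mathrm{Op}_1(W)=\mathrm{Op}_\varepsilon(W(x,\omega/\varepsilon))$, and the dilated symbol is still in $\mathcal S_k$. By Lemma 2(a),

$$|(K-\tilde K)(u,u')|\le C\|u\|_0\|u'\|_{1/4-k},\qquad\text{where } k-\tfrac14>\tfrac d2 . \tag{11}$$

It remains to bound $K$ from below, and here we use the mixture representation. Each value of $\tau$ in (3) contributes a positive semidefinite kernel to (2). Inserting the factor $e^{-\tau/\varepsilon^2}\le1$ therefore decreases the quadratic form. After rescaling $\omega$, this reads

$$K\ge E\,\mathrm{Op}_\varepsilon(A')\,E,\qquad E=\mathrm{diag}(\varepsilon^{\alpha_a(\cdot)}).$$

Here $A'$ is (3) with $Q_{ab}$ replaced by $1+\varepsilon^2(\kappa_a^2(s)+\kappa_b^2(s'))/2+\omega^\top\Lambda_{ab}\omega$.

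Uniformly in $\varepsilon$, the amplitude $A'$ differs by $\varepsilon^2\mathcal S_2$ from its value at $\varepsilon=0$, which is admissible. If $\varepsilon$ was chosen small enough, Lemma 2(a,b) gives $K(u)\ge c\|Eu\|_0^2$. Lemma 2(c) with $g=E^{-1}$ then gives $K(u)\ge c\|u\|_0^2$. The same holds for $\tilde K$. With (11), the two forms are comparable, and $\delta<\infty$ by Lemma 3. The laws are equivalent.

**Step 4: (10) is the same as (4).** Fix $a,b$ and $x\in D$. Set

$$\hat\Lambda=\Lambda_{ab}/|\Lambda_{ab}|^{1/d},\qquad w=R_{ab}\,n_a(s)n_b(s')\,|\Lambda_{ab}|^{-\alpha_{ab}/d}.$$

Then

$$A^\infty_{ab}=\Gamma(\alpha_{ab})\,w\,(\omega^\top\hat\Lambda\omega)^{-\alpha_{ab}},\qquad \Pi_{ab}=w\,(h^\top\hat\Lambda^{-1}h)^{\nu_{ab}} .$$

Write $\hat\Lambda_*$ and $w_*$ for the same quantities in the second model, and $\nu,\alpha$ for the values of $\nu_{ab},\alpha_{ab}$ at $h=0$.

For $h=re$ with $\|e\|=1$, the ratio $(\Pi_{ab}-\tilde\Pi_{ab})/r^{2\nu_{ab}}$ is a smooth function of $(r,e)$ up to $r=0$. Moreover $r^{2\nu_{ab}}/r^{2\nu}\to1$. Condition (4) thus says that this ratio vanishes at $r=0$ and, if $d=2,3$, that its derivative in $r$ vanishes there too.

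*Order zero.* Two proportional positive definite matrices of determinant 1 are equal. Both the vanishing of the ratio and the identity $F_{ab}^\infty=\tilde F_{ab}^\infty$ therefore mean that, at $h=0$, $w=w_*$ and either $w=0$ or $\hat\Lambda=\hat\Lambda_*$. We assume this from now on, and evaluate all derivatives at $h=0$.

*Order one, when $w=0$.* The equality of the twists and the first-order part of (4) read, respectively,

$$\frac{\nabla_hw\cdot\hat\Lambda\omega}{(\omega^\top\hat\Lambda\omega)^{\alpha+1}}=\frac{\nabla_hw_*\cdot\hat\Lambda_*\omega}{(\omega^\top\hat\Lambda_*\omega)^{\alpha+1}},\qquad (\nabla_hw\cdot e)(e^\top\hat\Lambda^{-1}e)^\nu=(\nabla_hw_*\cdot e)(e^\top\hat\Lambda_*^{-1}e)^\nu .$$

Nonzero linear forms with the same zero set are proportional. Each identity thus holds exactly when $\nabla_hw=\nabla_hw_*$ and either this vector is zero or $\hat\Lambda=\hat\Lambda_*$.

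*Order one, when $w\neq0$.* A linear change of $h$, together with the dual change of $\omega$, preserves $\nabla_\omega\cdot\nabla_h$. We may thus assume that $\hat\Lambda=\hat\Lambda_*=I$ at $h=0$. Define

$$y=\nabla_h(w-w_*),\quad Y_k=w\,\partial_{h_k}(\hat\Lambda-\hat\Lambda_*),\quad z_j=\sum_k(Y_k)_{kj},\quad T(\omega)=\sum_k\omega_k\,\omega^\top Y_k\omega .$$

The matrices $Y_k$ have zero trace, because the determinants equal 1. The derivatives of $\nu_{ab}$ and $\alpha_{ab}$ contribute equally to both models. Direct differentiation gives

$$G^\infty_{ab}-\tilde G^\infty_{ab}=2\alpha\Gamma(\alpha)\|\omega\|^{-2\alpha-4}\Big[(\alpha+1)T(\omega)-\big((y+z)\cdot\omega\big)\|\omega\|^2\Big],$$

$$(\Pi_{ab}-\tilde\Pi_{ab})/r^{2\nu_{ab}}=r\,\big[y\cdot e-\nu T(e)\big]+O(r^2).$$

The vanishing of either bracket forces $T(\omega)=(v\cdot\omega)\|\omega\|^2$ for some vector $v$. The Laplacian of $T$ is $4z\cdot\omega$, and that of $(v\cdot\omega)\|\omega\|^2$ is $2(d+2)\,v\cdot\omega$. Hence $z=(1+d/2)v$. The first bracket then vanishes exactly when $y=(\alpha-d/2)v=\nu v$. This is also the condition for the second bracket to vanish. □

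## E Proofs of Propositions 1 and 2

**Proposition 1.** (i) The argument is a local version of the construction of universal connections by Narasimhan and Ramanan (1961). Take $L=V^{1/2}L_0$ with $L_0L_0^\top=I$. Then $B_k$ is the sum of $V^{1/2}(\partial_kL_0)L_0^\top V^{1/2}$ and an antisymmetric matrix depending only on $V$. It is thus enough to realize $(\partial_kL_0)L_0^\top=\Omega_k$ for arbitrary smooth antisymmetric fields $\Omega_k$.

For $i<j$, let $J_{ij}=e_ie_j^\top-e_je_i^\top$. Form $L_0$ by placing side by side the $n=dp(p-1)$ blocks

$$\Big(\frac1n\pm\frac{(\Omega_k)_{ij}(s)}{2\lambda}\Big)^{1/2}\exp(\pm\lambda s_kJ_{ij}),\qquad 1\le k\le d,\quad i<j,$$

where $\lambda$ is large enough for the squared weights to be uniformly positive. They sum to 1 and the exponentials are orthogonal, so $L_0L_0^\top=I$. Differentiating gives $(\partial_kL_0)L_0^\top=\sum_{i<j}(\Omega_k)_{ij}J_{ij}=\Omega_k$.

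(ii) A Gaussian integral gives $R^\circ(s,s')=\int zz^\top\sqrt{g_s(z)g_{s'}(z)}\,dz$. This formula shows positive semidefiniteness, the value on the diagonal and equivariance. Since $R^\circ$ is symmetric in $(s,s')$, we have $B_k=0$.

(iii) By rescaling space we may take $\varepsilon=1$. Suppose that the laws are equivalent, so that (4) holds. The principal terms are $R^\circ$ and $L_sL_{s'}^\top$, each multiplied by a positive scalar function that is symmetric in $(s,s')$. By (4) at order zero, the quotient of these scalar functions tends to a limit $\lambda_x^2$ that does not depend on the direction of $h$. By symmetry, the quotient equals $\lambda_s\lambda_{s'}+O(\|h\|^2)$.

After absorbing $\lambda$ into $L$, condition (4) becomes $R^\circ(s,s')=L_sL_{s'}^\top+O(\|h\|^2)$. Hence $LL^\top=V$ and $(\partial_kL)L^\top=\frac12\partial_kV$. Since $L$ is square, this means $\partial_kL=\frac12E_kL$ with $E_k=(\partial_kV)V^{-1}$.

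The equality of the mixed derivatives of $L$ gives $\partial_jE_k-\partial_kE_j=\frac12[E_j,E_k]$. The definition of $E_k$ gives $\partial_jE_k-\partial_kE_j=[E_j,E_k]$. So all the commutators vanish on $D$, contrary to the assumption. □

**Proposition 2.** (i) The argument is that of Cleveland (1971). By Appendix C,

$$|(K-\tilde K)(u,u')|\le C\varepsilon^2K(u)^{1/2}K(u')^{1/2}.$$

By continuity, this extends to linear combinations of point values. Let $e$ be the optimal kriging error and $e+g$ the misspecified one, so that $g$ is a combination of the data. Then $K(e,g)=0$ and $\tilde K(e+g,g)=0$. Therefore

$$K(g)=(K-\tilde K)(e+g,g)\le C\varepsilon^2K(e+g)^{1/2}K(g)^{1/2}.$$

It follows that $K(e+g)=K(e)+K(g)\le K(e)+C\varepsilon^4K(e+g)$, which proves (i).

(ii) Write $K=\mathrm{Op}(W)$ with $W\in\mathcal S_0$. Let $\hat\Theta$ be the spectral density of $\Theta$. It is even and rapidly decreasing, with integral 1. The tapered covariance has symbol

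$$\int W(x,\omega+\varepsilon\eta/\ell)\,\hat\Theta(\eta)\,d\eta .$$

Apply Taylor's formula in $\omega$. The linear term integrates to zero. The remainder is controlled by the inequality $\langle\omega+\theta\eta\rangle^m\le C\langle\omega\rangle^m\langle\eta\rangle^{|m|}$, valid for $|\theta|\le1$. The tapered symbol is thus $W+(\varepsilon/\ell)^2\mathcal S_2$, uniformly in $\ell\ge\varepsilon$. By Lemmas 2 and 3, the tapered law $\tilde{\mathbb P}$ satisfies $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le C\varepsilon^{2-d/2}\ell^{-2}$.

If $Z$ and $Z'$ both followed $\tilde{\mathbb P}$, conditioning by kriging would be exact, and $(\text{data},Z^*)$ would have the law of $(\text{data},Z)$. Replacing $\tilde{\mathbb P}$ by $\mathbb P$ moves the first of these laws by at most $2\,\mathrm{TV}(\mathbb P,\tilde{\mathbb P})$ and the second by at most $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})$. □
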